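\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\def\DTV{\mathop{d_{\rm TV}}}
\def\Poiss{\mathop{\mathrm{Poiss}}\nolimits}
\def\Ex{\mathop{\mathrm{I\!E}}\nolimits}
\def\Pr{\mathop{\mathrm{I\!P}}\nolimits}
\def\Var{\mathop{\mathrm{Var}}\nolimits}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title{\bf A Short Proof of the D\"umbgen--Wellner Bound
for Poisson Binomial Density Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $b$ be the mass function of a sum of independent Bernoulli variables
whose means $p_i \in [0,1)$ add up to $\lambda \in (0,\infty)$, and let
$\pi$ be the Poisson mass function with mean $\lambda$. D\"umbgen and
Wellner showed that $b/\pi \le (1 - \max_i p_i)^{-1}$. We derive this
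directly from Stein's equation for a single point. One further estimate
allows us to replace $\max_i p_i$ with $\lambda^{-1} \sum_i p_i^2$, as they
conjectured.
\end{abstract}

\section{Introduction and main results}

Let $X = \sum_{i \ge 1} Z_i$, where the $Z_i \in \{0,1\}$ are independent
with means $p_i \in [0,1)$. Throughout we assume that
\[
	0 \ < \ \lambda := \sum_{i \ge 1} p_i \ < \ \infty .
\]
Write $Q$ for the law of $X$ and $b(x) := \Pr(X = x)$. We compare $X$ with a
random variable $N \sim \Poiss_\lambda$, whose mass function is
$\pi(x) := e^{-\lambda} \lambda^x/x!$. The quality of this approximation is
governed by
\[
	\Delta \ := \ \lambda^{-1} \sum_{i \ge 1} p_i^2
	\ \le \ p_* \ := \ \max_{i \ge 1} p_i \ < \ 1 .
\]
For the total variation distance, the Stein--Chen method \citep{Chen_1975}
gives $\DTV(Q,\Poiss_\lambda) \le (1 - e^{-\lambda}) \Delta$, a result of
\cite{Barbour_Hall_1984}. The same method also gives non-uniform bounds on
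the absolute error; see, for instance, \cite{Neammanee_2003}.

\paragraph{Main results.}
Our subject is the relative error, as measured by
\[
	\rho(Q,\Poiss_\lambda) \ := \ \sup_{x \ge 0} \, \frac{b(x)}{\pi(x)} .
\]
\cite{Duembgen_Samworth_Wellner_2021} bounded this quantity for binomial
$Q$. The general case is the main theorem of \cite{Duembgen_Wellner_2020}:

\begin{Theorem}[D\"umbgen and Wellner]
\label{thm:pmax}
If all $p_i$ lie in $[0,1)$ and $0 < \lambda < \infty$, then
\[
	\rho(Q,\Poiss_\lambda) \ \le \ (1 - p_*)^{-1} .
\]
\end{Theorem}

Their proof develops three representations of the ratios of consecutive
values of $b$ as averages over subsets, and uses one of them to locate the
maximizers of $b/\pi$. It then rescales the parameters to $tp_i$, bounds the
one-sided derivative of $\log \rho$ with respect to $t$ by two applications
of Jensen's inequality, and integrates over $t$.

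The proof below needs none of these steps. For a fixed $x \ge 1$, Stein's
equation gives
\[
	b(x) - \pi(x) \ \le \ x^{-1} \Ex \bigl( S \, 1_{[X = x]} \bigr)
	\quad\text{with}\quad
	S \ := \ \sum_{i \ge 1} p_i Z_i .
\]
Since $S \le p_* X$, the right hand side is at most $p_* b(x)$, and this is
the theorem.

The two ingredients of this inequality are classical, and we prove both in
full. One is the identity of \cite{Chen_1975}. The other is the observation
of \cite{Barbour_Eagleson_1983} that the solution of Stein's equation for a
single point has only one upward step; see also Lemma~1.1.1 of
\cite{Barbour_Holst_Janson_1992}. Our departure from their usual use is to
keep the indicator $1_{[X = x]}$. The error is then a fraction of $b(x)$ and
can be moved to the left hand side.

A better estimate of $\Ex(S \,|\, X = x)$ yields the stronger bound which
\cite{Duembgen_Wellner_2020} conjectured and verified for $\lambda \le 1$.
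We are not aware of an earlier proof for general $\lambda$.

\begin{Theorem}
\label{thm:Delta}
If all $p_i$ lie in $[0,1)$ and $0 < \lambda < \infty$, then
\[
	\rho(Q,\Poiss_\lambda) \ \le \ (1 - \Delta)^{-1}
	\ = \ \frac{\Ex(X)}{\Var(X)} .
\]
\end{Theorem}

The coefficient of $\Delta$ cannot be lowered: for a single Bernoulli
variable, $\rho(Q,\Poiss_\lambda) = e^\Delta = 1 + \Delta + O(\Delta^2)$.

\begin{Remark}[Total variation distance]
Theorem~\ref{thm:Delta} says that $b(x) - \pi(x) \le \Delta b(x)$ for all
$x$. Since $b(0) \le \pi(0)$, summing over the set $\{b > \pi\}$ gives
\[
	\DTV(Q,\Poiss_\lambda) \ \le \ \Pr(X \ge 1) \, \Delta
	\ \le \ \min(1,\lambda) \, \Delta .
\]
Thus the familiar simplified form of the Barbour--Hall bound follows from a
pointwise inequality.
\end{Remark}

Section~\ref{sec:Auxiliary} contains two propositions, from which the
theorems are deduced in Section~\ref{sec:Proofs}. Theorem~\ref{thm:pmax}
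uses only Section~\ref{subsec:Stein}. A closing remark recovers the refined
bounds of D\"umbgen and Wellner for $\lambda \le 1$.

\section{Auxiliary results}
\label{sec:Auxiliary}

\subsection{Stein's equation for a single point}
\label{subsec:Stein}

\begin{Proposition}
\label{prop:Stein}
For every integer $x \ge 1$,
\[
	b(x) - \pi(x)
	\ \le \ \frac{\Ex \min(N,x)}{\lambda x} \,
		\Ex \bigl( S \, 1_{[X = x]} \bigr) .
\]
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:Stein}]
Let $g(-1) := 0$ and, for integers $y \ge 0$,
\[
	g(y) \ := \ \frac{\pi(x)}{\lambda \pi(y)}
		\bigl( 1_{[y \ge x]} - \Pr(N \le y) \bigr) .
\]
The relation $y \pi(y) = \lambda \pi(y-1)$ gives Stein's equation
\begin{equation}
\label{eq:Stein}
	\lambda g(y) - y g(y-1) \ = \ 1_{[y = x]} - \pi(x)
	\quad\text{for} \ y \ge 0 ,
\end{equation}
as well as
\begin{equation}
\label{eq:step}
	g(x) - g(x-1)
	\ = \ \frac{x \Pr(N > x) + \lambda \Pr(N < x)}{\lambda x}
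	\ = \ \frac{\Ex \min(N,x)}{\lambda x} .
\end{equation}
Every other step of $g$ goes down. Indeed, $\lambda g(y)/\pi(x)$ equals
\begin{align*}
	- \frac{\Pr(N \le y)}{\pi(y)} \
	&= \ - 1 - \sum_{k \ge 1} \frac{y (y-1) \cdots (y-k+1)}{\lambda^k}
		&& \text{if} \ 0 \le y < x , \\
	\frac{\Pr(N > y)}{\pi(y)} \
	&= \ \sum_{k \ge 1} \frac{\lambda^k}{(y+1) \cdots (y+k)}
		&& \text{if} \ y \ge x ,
\end{align*}
and both expressions are non-increasing in $y$, term by term. This also
shows that $g$ is bounded, so sums and expectations may be interchanged
below.

By independence, $\Ex(Z_i \, g(X-1)) = p_i \Ex g(X - Z_i)$. Hence, taking
expectations in \eqref{eq:Stein} with $y = X$,
\[
	b(x) - \pi(x)
	\ = \ \sum_{i \ge 1} p_i \Ex \bigl( g(X) - g(X - Z_i) \bigr)
	\ = \ \Ex \Bigl( S \, \bigl( g(X) - g(X-1) \bigr) \Bigr) ,
\]
where the last equality uses $Z_i \in \{0,1\}$. The integrand on the right
is nonpositive on $\{X \ne x\}$. On $\{X = x\}$ it equals $S$ times the step
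\eqref{eq:step}.
\end{proof}

\subsection{The conditional mean of $S$}
\label{subsec:mean}

In this subsection $X = Z_1 + \cdots + Z_n$ with
$p_1,\ldots,p_n \in (0,1)$, so that $b > 0$ on $\{0,\ldots,n\}$. Let $b_i$
be the mass function of $X - Z_i$. Since
$\Pr(Z_i = 1, X = y) = p_i b_i(y-1)$, we have for $0 \le y \le n$
\begin{equation}
\label{eq:phi}
	\phi(y) \ := \ \Ex(S \,|\, X = y)
	\ = \ \sum_{i=1}^n p_i^2 \, \frac{b_i(y-1)}{b(y)} ,
	\qquad
	y b(y) \ = \ \sum_{i=1}^n p_i b_i(y-1) .
\end{equation}
Part~(a) of the next proposition is a case of the monotonicity theorem of
\cite{Efron_1965}. Part~(b) follows from Theorem~1 of \cite{Yu_2012} on
rejective sampling. We give a direct proof, which rests on the same
computation as Yu's.

\begin{Proposition}
\label{prop:phi}
{\rm (a)} $\phi(y)$ is non-decreasing in $y \in \{0,\ldots,n\}$.

\noindent
{\rm (b)} $\phi(y)/y$ is non-increasing in $y \in \{1,\ldots,n\}$.
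\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:phi}]
Let $a$ be the mass function of a finite sum of independent Bernoulli
variables. Its generating polynomial has only real zeros, so Newton's
inequalities \citep[Section~2.22]{Hardy_Littlewood_Polya_1952} give
$a(y)^2 \ge a(y-1) a(y+1)$ for all integers $y$. With
$a_p(y) := (1-p) a(y) + p \, a(y-1)$, it follows that
\begin{equation}
\label{eq:det}
	a_p(y+1) a_q(y) - a_p(y) a_q(y+1)
	\ = \ (p - q) \bigl( a(y)^2 - a(y-1) a(y+1) \bigr)
\end{equation}
is nonnegative whenever $p \ge q$.

(a) Take $a = b_i$, $p = 1$ and $q = p_i$ in \eqref{eq:det}. This gives
$b_i(y)/b(y+1) \ge b_i(y-1)/b(y)$ for $0 \le y < n$, so each summand of
$\phi$ in \eqref{eq:phi} is non-decreasing.

(b) We may assume that $p_1 \ge \cdots \ge p_n$. Fix $1 \le y < n$ and put
\[
	D_{ij} \ := \ b_j(y) b_i(y-1) - b_j(y-1) b_i(y) \ = \ - D_{ji} .
\]
For $i < j$, let $a$ be the mass function of $X - Z_i - Z_j$. Then
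$b_j = a_{p_i}$ and $b_i = a_{p_j}$, so $D_{ij} \ge 0$ by \eqref{eq:det}.
Now \eqref{eq:phi} gives
\begin{align*}
	y b(y) \, (y+1) b(y+1)
		\Bigl( \frac{\phi(y)}{y} - \frac{\phi(y+1)}{y+1} \Bigr) \
	&= \ \sum_{i,j} p_i^2 p_j D_{ij} \\
	&= \ \sum_{i < j} p_i p_j (p_i - p_j) D_{ij} \ \ge \ 0 . \qedhere
\end{align*}
\end{proof}

\section{Proofs of the main results}
\label{sec:Proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:pmax}]
We have $b(0) = \prod_i (1 - p_i) \le e^{-\lambda} = \pi(0)$. For $x \ge 1$,
insert $\Ex \min(N,x) \le \lambda$ and $S \le p_* X$ into
Proposition~\ref{prop:Stein}. This gives $b(x) - \pi(x) \le p_* b(x)$, that
is, $b(x)/\pi(x) \le (1 - p_*)^{-1}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Delta}]
We show that $b(x) - \pi(x) \le \Delta b(x)$ for each fixed $x$. The values
of $b(x)$, $\lambda$ and $\Delta$ for the partial sums $Z_1 + \cdots + Z_n$
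converge to those for $X$, and summands with $p_i = 0$ can be dropped. So we
may work in the setting of Section~\ref{subsec:mean}. As $b(0) \le \pi(0)$
and $b(x) = 0$ for $x > n$, we may also assume that $1 \le x \le n$.

Proposition~\ref{prop:phi} gives $\phi(y) \ge \phi(x) \min(y,x)/x$ for
$0 \le y \le n$: use (a) for $y \ge x$ and (b) for $1 \le y < x$, while both
sides vanish at $y = 0$. Therefore
\begin{equation}
\label{ineq:mean}
	\lambda \Delta \ = \ \Ex(S) \ = \ \Ex \phi(X)
	\ \ge \ \frac{\phi(x)}{x} \Ex \min(X,x) .
\end{equation}

Next we need the classical comparison \citep[cf.][]{Hoeffding_1956}
\begin{equation}
\label{ineq:concave}
	\Ex \min(N,x) \ \le \ \Ex \min(X,x) .
\end{equation}
To verify it, write $N = N_1 + \cdots + N_n$ with $N_i \sim \Poiss_{p_i}$
independent of each other and of the $Z_j$. For any $m \ge 0$, the concave
function $h(k) := \min(m + k,x)$ satisfies
$h(k) \le h(0) + k (h(1) - h(0))$ for all integers $k \ge 0$, whence
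$\Ex h(N_i) \le \Ex h(Z_i)$. Replacing the $N_i$ with the $Z_i$ one at a
time, conditionally on the other summands, proves \eqref{ineq:concave}.

Proposition~\ref{prop:Stein}, \eqref{ineq:concave} and \eqref{ineq:mean} now
yield
\[
	b(x) - \pi(x)
	\ \le \ \frac{\Ex \min(X,x)}{\lambda x} \, \phi(x) b(x)
	\ \le \ \Delta b(x) . \qedhere
\]
\end{proof}

\begin{Remark}[The case $\lambda \le 1$]
For $\lambda \le 1$, \cite{Duembgen_Wellner_2020} also proved that
\[
	\Delta - \frac{\Delta^2}{2} - \frac{\lambda \Delta}{2(1 - p_*)}
	\ \le \ \log \rho(Q,\Poiss_\lambda) \ \le \ \Delta .
\]
As in their paper, the lower bound comes from
\[
	\log \frac{b(1)}{\pi(1)}
	\ = \ \log \Bigl( \lambda^{-1} \sum_i \frac{p_i}{1 - p_i} \Bigr)
		+ \sum_i \bigl( p_i + \log(1 - p_i) \bigr) ,
\]
where the first term is at least $\log(1 + \Delta) \ge \Delta - \Delta^2/2$,
and $p_i + \log(1 - p_i) \ge - p_i^2/(2(1 - p_*))$.

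The upper bound, $b(x) \le e^\Delta \pi(x)$ for all $x$, reduces as before
to the setting of Section~\ref{subsec:mean}. For $1 \le y < n$,
\[
	(y+1) b(y+1) \Bigl( 1 - \frac{\phi(y+1)}{y+1} \Bigr)
	\ = \ \sum_i p_i (1 - p_i) b_i(y)
	\ = \ \lambda b(y) \Bigl( 1 - \frac{\phi(y)}{\lambda} \Bigr) ,
\]
by \eqref{eq:phi} and $(1 - p_i) b_i(y) = b(y) - p_i b_i(y-1)$. The number
$\phi(y+1)/(y+1)$ is at most $p_* < 1$. By Proposition~\ref{prop:phi}~(b) it
is also at most $\phi(y)/y \le \phi(y)/\lambda$. Hence
$(y+1) b(y+1) \le \lambda b(y)$, so $b/\pi$ is non-increasing on
$\{1,2,\ldots\}$ and only $x = 1$ remains. The zeros of
$G(z) := \prod_i (1 - p_i + p_i z)$ are real and negative, and by Rolle's
theorem so are those of $G'$. Thus $\log G'$ is concave on $[0,1]$, and
\[
	b(1) \ = \ G'(0) \ \le \ G'(1) \exp \bigl( - G''(1)/G'(1) \bigr)
	\ = \ \lambda e^{\Delta - \lambda} \ = \ e^\Delta \pi(1) .
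\]
\end{Remark}

\end{document}
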